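# A short proof of second order optimality conditions for optimal control of quasilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the second order necessary and sufficient optimality conditions of Bonifacius and Neitzel, including quadratic growth without two-norm discrepancy. The problem is of tracking type, with a Tikhonov term and box constraints, and is governed by $\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=Bq$ with mixed boundary conditions. The domain is two- or three-dimensional and Gröger regular with volume-preserving charts. Writing the adjoint equation in nondivergence form removes all gradients of states from the second derivative of the objective. The proof needs neither elliptic $W^{1,p}$ regularity nor a second derivative of $\xi$, and it covers Neumann boundary control in three dimensions. Under the original hypotheses, which include elliptic $W^{1,p}$ regularity, we also reprove their theorem on uniform maximal parabolic regularity in $H_D^{-\zeta,p}$.

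*Key words and phrases.* Optimal control, second order optimality conditions, quasilinear parabolic equation, Kirchhoff transformation, maximal parabolic regularity.

## 1. Introduction

The subject of this note is the second order analysis of the problem

$$\text{Minimize } J(u,q):=\frac12\|u-\hat u\|^2_{L^2((0,T)\times\Omega)}+\frac\lambda2\|q\|^2_{L^2(\Lambda,\varrho)},\tag{1.1a}$$

$$\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=Bq\ \text{ in }(0,T)\times\Omega,\qquad u(0)=u_0,\tag{1.1b}$$

$$q\in Q_{ad}.\tag{1.1c}$$

Here $\xi$ is a scalar function, $\mu$ is a measurable and possibly nonsymmetric matrix function, and the boundary conditions are mixed. The precise assumptions are given in Section 2.

Bonifacius and Neitzel [6, Theorems 4.10–4.12] proved that the second derivative of the reduced objective $j$ is nonnegative on the critical cone at a local solution. Conversely, they showed that positivity on this cone at a stationary point implies quadratic growth in an $L^2$ neighborhood. Our main aim is a simpler proof of these results. Their regularity theorem [6, Theorem 3.20] is not needed for this, and we reprove it separately.

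The obstacle is that $j''$ must be controlled for directions in $L^2(\Lambda,\varrho)$. In [6], $j''$ contains gradients of the state and of the linearized states. These are estimated by maximal parabolic regularity in $W_D^{-1,p}$, $p>d$, which rests on the solution of Kato's square root problem and on an elliptic regularity hypothesis. The argument continues with Fredholm theory, the implicit function theorem, and an abstract theorem from [9]. The adjoint equation is analyzed with the help of the regularity theorem, whose proof uses $\mathcal R$-sectoriality, the Acquistapace–Terreni condition and pseudodifferential operators.

Hoppe, Meinlschmidt and Neitzel [18] later extended the regularity theory and shortened it considerably, still under the elliptic regularity hypothesis. State constraints are studied in [19], and the Dirichlet problem on $C^{1,1}$ domains in [8]. We know of no proof of the optimality conditions for rough data that avoids the $W_D^{-1,p}$ theory.

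Our argument is as follows. Let $A=-\nabla\cdot\mu\nabla$ and $\Phi(\tau)=\int_0^\tau\xi$. The state equation reads $\partial_tu+A\Phi(u)=Bq$. The difference $w$ of two states therefore solves a linear equation $\partial_tw+A(aw)=Bh$ with a continuous coefficient $a>0$. The transposed operator is $-\partial_t+aA^*$. The domain of $aA^*$ does not depend on $a$, and at a fixed time the factor $a$ can be absorbed into the measure. This one operator yields uniqueness of the state, the adjoint state $z$, the linearized state $v$, and the formula

$$j''(q)\eta^2=\lambda\|\eta\|_{L^2(\Lambda,\varrho)}^2+\int_0^T\!\!\int_\Omega\big(1-\xi'(u)A^*z\big)v^2 .$$

The last integral is controlled by Hölder's inequality.

Apart from textbook material, the proof uses three linear results, stated as Propositions 3.2–3.4. They are Lamberton's theorem, the perturbation theorem for operators that are continuous in time, and the Hölder estimate of [21] from which [6] also starts. The machinery described above is not used for the optimality conditions, and no result of [6] is used anywhere. Existence of the state is proved along the way. The elliptic regularity hypothesis disappears, $\xi\in C^1$ suffices, and three-dimensional Neumann boundary control, which [6, Example 2.4] has to exclude, becomes admissible.

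The individual devices are known. The Kirchhoff transformation $\Phi$ is classical and is used for elliptic control problems in [10]. Testing a difference of solutions with a backward equation in nondivergence form is the duality method for filtration equations [25], and such adjoint equations occur in the control of nonlinear diffusion [22]. For multiplicative perturbations of maximal regularity see [4]. The fixed point argument for the state follows [21], and the arguments of Section 4.3 are the standard ones of [7, 9]. Our contribution is to show that the duality method alone supplies the derivatives and the compactness that these arguments require.

Section 2 fixes the setting and Section 3 treats the state equation. The optimality conditions are proved in Section 4. Section 5 contains the regularity theorem, and the appendix proves an embedding.

## 2. Notation and assumptions

### 2.1. Notation

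Let $I=(0,T)$ and $\Omega_T=I\times\Omega$. Function spaces are real, and are complexified for analytic semigroups and complex interpolation. For $0<\theta\le1$, the space $H_D^{\theta,p}$ is the closure in $H^{\theta,p}(\Omega)$ of the smooth functions whose support avoids the Dirichlet part $\Gamma_D$. The dual of $H_D^{\theta,p'}$ is $H_D^{-\theta,p}$. We write $W_D^{\pm1,p}$ if $\theta=1$, and $V=W_D^{1,2}$.

For $b\in L^\infty(\Omega)$ define $A_b\colon V\to V^*$ by

$$\langle A_bv,\varphi\rangle=\int_\Omega b\,\mu\nabla v\cdot\nabla\varphi .$$

Put $A=A_1$ and $\langle A^*z,\varphi\rangle=\langle A\varphi,z\rangle$. For a coefficient $a$ on $\Omega_T$, the operator $A_a$ acts pointwise in time. The set of strictly positive functions in $C(\overline{\Omega_T})$, with the uniform metric, is denoted by $C_+$.

For Banach spaces $E_1\hookrightarrow E_0$ let $\mathbb W^r(E_0,E_1)=W^{1,r}(I;E_0)\cap L^r(I;E_1)$. The trace $\gamma_0w=w(0)$ maps this space onto $(E_0,E_1)_{1-1/r,r}$. With $p$ and $s$ from Assumption 3 we abbreviate

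$$W=\mathbb W^2(V^*,V),\qquad \mathbb E=\mathbb W^s(W_D^{-1,p},W_D^{1,p})\hookrightarrow W,\qquad H=L^2(\Lambda,\varrho).$$

Norms and inner products without subscript are those of $H$. The symbol $\hookrightarrow_c$ denotes a compact embedding.

### 2.2. Assumptions

Assumptions 1–3 are in force throughout.

**Assumption 1.** The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The set $\Omega\cup\Gamma_N$ is regular in the sense of Gröger [16], with volume-preserving charts.

The usual Sobolev and Rellich embeddings then hold. In particular, $V\hookrightarrow L^6$ and $L^{4/3}\hookrightarrow V^*$.

**Assumption 2.** The function $\mu\colon\Omega\to\mathbb R^{d\times d}$ is measurable, bounded and uniformly elliptic. Moreover, $\xi\in C^1(\mathbb R)$ and $0<\xi_\bullet\le\xi\le\xi^\bullet$.

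**Assumption 3.** Let $d<p<\infty$ and $2p/(p-d)<s<\infty$. The measure space $(\Lambda,\varrho)$ is finite, $Q=L^\infty(\Lambda,\varrho)$, and

$$Q_{ad}=\{q\in Q: q_a\le q\le q_b\ \text{a.e.}\}$$

with $q_a\le q_b$ in $Q$. The linear operator $B$ is bounded from $H$ to $L^2(I;V^*)$ and from $Q$ to $L^s(I;W_D^{-1,p})$. Finally, $\lambda>0$, $\hat u\in L^\infty(I;L^2)$ and $u_0\in(W_D^{-1,p},W_D^{1,p})_{1-1/s,s}$.

The next assumption is used only in Section 5.

**Assumption 4.** We have $p<4$, and $A+1\colon W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism. Moreover,

$$\max\Big\{1-\frac1p,\frac dp\Big\}<\zeta<1,\qquad s>\max\Big\{\frac2{\zeta-d/p},\frac2{1-\zeta}\Big\}.$$

Let $X=H_D^{-\zeta,p}$, and let $\mathcal D=\{v\in V:Av\in X\}$ carry the graph norm. The operator $B\colon Q\to L^s(I;X)$ is bounded, and $u_0\in(X,\mathcal D)_{1-1/s,s}$.

**Remark 2.1.** The hypotheses of [6] contain Assumptions 1, 2 and 4. They also require that $\xi''$ exists and is locally Lipschitz, and that $B\colon H\to L^2(I;W_D^{-1,p})$ is bounded. They imply Assumption 3, because $X\hookrightarrow W_D^{-1,p}\hookrightarrow V^*$, $\mathcal D\hookrightarrow W_D^{1,p}$ and $2/(\zeta-d/p)>2p/(p-d)$. Finiteness of $\varrho$ is implicit in [6], where $J$ is finite for all $q\in Q$.

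**Example 2.2** (Neumann boundary control; $d=2,3$). Let $\Lambda=I\times\Gamma_N$ and let $B$ be the adjoint of the trace operator. The trace is bounded from $W^{1,m}(\Omega)$ to $L^m(\partial\Omega)$ for $1<m<\infty$; see [17, Theorem 3.6]. The choices $m=2$ and $m=p'$ give the two properties of $B$ in Assumption 3.

## 3. The quasilinear parabolic state equation

This section uses only the continuity of $\xi$ and its two bounds. We first recall the linear theory.

**Definition 3.1.** Let $E_1\hookrightarrow E_0$ densely and $1<r<\infty$. Let $L\in C(\bar I;\mathcal L(E_1,E_0))$, with each $L(t)$ closed in $E_0$. Then $L$ has *maximal parabolic regularity on $L^r(I;E_0)$ with domain $E_1$* if

$$(\partial_t+L,\gamma_0)\colon\mathbb W^r(E_0,E_1)\to L^r(I;E_0)\times(E_0,E_1)_{1-1/r,r}$$

is an isomorphism.

For constant $L$ this property does not depend on $r$, and it implies that $-L$ generates an analytic semigroup [13]. We then speak of maximal parabolic regularity on $E_0$.

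**Proposition 3.2** ([20]). *Let $\sigma$ be a finite measure. Consider a bounded analytic semigroup on $L^2(\sigma)$ that is contractive in the norm of $L^m(\sigma)$ for all $m\in[1,\infty]$. For $1<m<\infty$, its negative generator on $L^m(\sigma)$ has maximal parabolic regularity.*

**Proposition 3.3** ([24], [3, Theorem 7.1]). *Let $L\in C(\bar I;\mathcal L(E_1,E_0))$. Suppose that each $L(t)$ has maximal parabolic regularity on $E_0$ with domain $E_1$. Then $L$ has maximal parabolic regularity on $L^r(I;E_0)$ for all $r\in(1,\infty)$.*

By Lions' theorem, the equation $\partial_tw+A_aw=f$ has exactly one solution $w\in W$ for given $a\in C_+$, $f\in L^2(I;V^*)$ and $w(0)\in L^2$.

**Proposition 3.4** ([21, Theorem 2.13]). *There are $\kappa,c>0$ with the following property. If $a\in C_+$, $\xi_\bullet\le a\le\xi^\bullet$ and $f\in L^s(I;W_D^{-1,p})$, then the solution $w\in W$ of $\partial_tw+A_aw=f$, $w(0)=0$, satisfies*

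$$\|w\|_{C^\kappa(\overline{\Omega_T})}\le c\|f\|_{L^s(I;W_D^{-1,p})}.$$

### 3.1. A backward equation in nondivergence form

For $m\in\{4/3,2\}$ let

$$\mathcal D_m=\{z\in V:A^*z\in L^m\},\qquad \|z\|_{\mathcal D_m}=\|(A^*+1)z\|_{L^m}.$$

By the Lax–Milgram lemma, $A^*+1$ maps $\mathcal D_m$ isometrically onto $L^m$, and $\mathcal D_m\hookrightarrow V$. In particular, $\mathcal D_2$ is dense in $\mathcal D_{4/3}$. For $a\in C_+$ and $1<r<\infty$ define

$$Z^{r,m}=\{z\in\mathbb W^r(L^m,\mathcal D_m):z(T)=0\},\qquad P_az=-\partial_tz+aA^*z .$$

**Lemma 3.5.** *The operator $P_a\colon Z^{r,m}\to L^r(I;L^m)$ is an isomorphism, and $a\mapsto P_a^{-1}$ is continuous on $C_+$ in the operator norm.*

*Proof.* Fix $t$ and put $b=a(t)$ and $d\sigma=dx/b$. In $L^2(\sigma)$, the form $(z,\varphi)\mapsto\langle A^*z,\varphi\rangle$ with domain $V$ is densely defined, closed and sectorial with vertex $0$. Its associated operator is $bA^*$ with domain $\mathcal D_2$. Hence $-bA^*$ generates a bounded analytic semigroup on $L^2(\sigma)$; see [23, Chapter 1].

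Let $\tau>0$, $z\in\mathcal D_2$ and $z+\tau bA^*z=g\le1$. Testing in $L^2(\sigma)$ with $\varphi=(z-1)^+\in V$ gives

$$\int_\Omega\varphi^2\,d\sigma\le\int_\Omega(z-g)\varphi\,d\sigma=-\tau\int_\Omega\mu\nabla\varphi\cdot\nabla\varphi\,dx\le0 .$$

Thus the resolvents, and with them the semigroup, preserve the set $\{g\le1\}$. By linearity the semigroup is positive and $L^\infty$-contractive. The same argument applies to the adjoint operator $bA$. Duality and interpolation give contractivity for all exponents in $[1,\infty]$, so Proposition 3.2 applies.

It remains to identify the generator on $L^{4/3}$. The subspace $\mathcal D_2$ of its domain is dense in $L^{4/3}$ and invariant under the semigroup, so it is a core. On this core the graph norm is equivalent to the norm of $\mathcal D_{4/3}$. The negative generator is therefore $bA^*$ with domain $\mathcal D_{4/3}$.

Since $t\mapsto a(t)A^*\in\mathcal L(\mathcal D_m,L^m)$ is continuous, Proposition 3.3 and a reversal of time show that $P_a$ is an isomorphism. Finally, $a\mapsto P_a$ and inversion are both continuous. □

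We use the spaces

$$Z=Z^{9/5,\,4/3},\qquad Y=L^{9/4}(I;L^4)\hookrightarrow L^2(\Omega_T).$$

Thus $P_a$ maps $Z$ isomorphically onto $Y^*$. The exponents are chosen so that the next lemma holds and Hölder's inequality gives

$$\int_{\Omega_T}|g\,v_1v_2|\le\|g\|_{L^9(I;L^2)}\|v_1\|_Y\|v_2\|_Y .\tag{3.1}$$

**Lemma 3.6.** *We have $Z\hookrightarrow_cL^2(I;V)$.*

*Proof.* For $z\in\mathcal D_{4/3}$, ellipticity, Hölder's inequality and $V\hookrightarrow L^6$ yield

$$\|z\|_V^2\le c\langle(A^*+1)z,z\rangle\le c\|z\|_{\mathcal D_{4/3}}\|z\|_{L^4}\le c\|z\|_{\mathcal D_{4/3}}\|z\|_V^{6/7}\|z\|_{L^{4/3}}^{1/7}.$$

Hence $\|z\|_V^2\le c\|z\|_{\mathcal D_{4/3}}^{7/4}\|z\|_{L^{4/3}}^{1/4}$. For $z\in Z$, Hölder's inequality in time with exponents $36/35$ and $36$ gives

$$\|z\|_{L^2(I;V)}^2\le c\|z\|_Z^{7/4}\|z\|_{L^9(I;L^{4/3})}^{1/4}.\tag{3.2}$$

By the Aubin–Lions lemma, a bounded sequence in $Z$ has a subsequence that converges in $L^{9/5}(I;L^{4/3})$. It is bounded in $L^\infty(I;L^{4/3})$, so it also converges in $L^9(I;L^{4/3})$. By (3.2) it is a Cauchy sequence in $L^2(I;V)$. □

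The adjoint $B^*\colon L^2(I;V)\to H$ is bounded. Let $G_a\colon H\to Y$ be the adjoint of $B^*P_a^{-1}\colon Y^*\to H$, that is,

$$\int_{\Omega_T}G_a\eta\;P_az=(\eta,B^*z)\qquad\text{for all }\eta\in H,\ z\in Z.\tag{3.3}$$

In other words, $v=G_a\eta$ solves $\partial_tv+A(av)=B\eta$, $v(0)=0$, in the sense of transposition. Lemmas 3.5 and 3.6 give at once:

**Corollary 3.7.** *Each $G_a$ is compact, and $a\mapsto G_a$ is continuous from $C_+$ to $\mathcal L(H,Y)$.*

### 3.2. Existence and dependence on the control

A *state* for $q\in Q$ is a function $u\in W\cap C(\overline{\Omega_T})$ with $\partial_tu+A_{\xi(u)}u=Bq$ and $u(0)=u_0$. The solutions considered in [6] lie in $\mathbb E$, so they are states by Lemma A.1.

**Lemma 3.8.** *If $u$ and $\tilde u$ are states for $q$ and $q+h$, then*

$$\tilde u-u=G_ah,\qquad\text{where}\quad a=\int_0^1\xi\big(u+\tau(\tilde u-u)\big)\,d\tau\in C_+.\tag{3.4}$$

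*Proof.* Let $w=\tilde u-u$ and $\Phi(\tau)=\int_0^\tau\xi$. By the chain rule, $\Phi(u)\in L^2(I;V)$ and $A_{\xi(u)}u=A\Phi(u)$, and likewise for $\tilde u$. Hence $aw=\Phi(\tilde u)-\Phi(u)\in L^2(I;V)$ and

$$\partial_tw+A(aw)=Bh,\qquad w(0)=0 .$$

Test with $z\in Z^{2,2}\subset W\cap Z$ and integrate by parts in time. By (3.3),

$$\int_{\Omega_T}w\,P_az=(h,B^*z)=\int_{\Omega_T}G_ah\;P_az .$$

Since $P_aZ^{2,2}=L^2(\Omega_T)$, we obtain $w=G_ah$. □

**Proposition 3.9.** *Every $q\in Q$ has exactly one state $S(q)$. For bounded $M\subset Q$, the set $S(M)$ lies in a compact subset of $C(\overline{\Omega_T})$ that depends on $\xi$ only through $\xi_\bullet$ and $\xi^\bullet$. If $q_n,q\in M$ and $q_n\rightharpoonup q$ in $H$, then $S(q_n)\to S(q)$ uniformly.*

*Proof.* Uniqueness is (3.4) with $h=0$.

For existence, choose $y\in\mathbb E$ with $y(0)=u_0$. It is continuous by Lemma A.1. Given $q\in M$ and $v\in C(\overline{\Omega_T})$, let $\mathcal Tv\in W$ solve $\partial_tu+A_{\xi(v)}u=Bq$, $u(0)=u_0$. Then $\mathcal Tv-y$ has initial value zero and right-hand side $Bq-\partial_ty-A_{\xi(v)}y$. The latter is bounded in $L^s(I;W_D^{-1,p})$ independently of $v$ and $q$. By Proposition 3.4, $\mathcal T$ takes values in

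$$\mathcal C=y+\{w:\|w\|_{C^\kappa(\overline{\Omega_T})}\le R\},$$

where $R$ depends on $\xi$ only through its bounds. This set is convex and compact in $C(\overline{\Omega_T})$.

If $v_n\to v$ uniformly, the energy estimate gives $\mathcal Tv_n\to\mathcal Tv$ in $L^2(I;V)$. The convergence is uniform because $\mathcal C$ is compact. Schauder's theorem now provides a fixed point in $\mathcal C$, which is a state.

For the last claim, write $S(q_n)-S(q)=G_{a_n}(q_n-q)$ as in (3.4). Along any subsequence on which $S(q_n)$ converges uniformly, $a_n$ converges in $C_+$. Corollary 3.7 then gives $G_{a_n}(q_n-q)\to0$ in $Y$. Thus $S(q)$ is the only accumulation point of $(S(q_n))$ in the compact set $\mathcal C$. □

## 4. Optimal control problem

With $j(q)=J(S(q),q)$, problem (1.1) becomes

$$\text{Minimize } j(q)\text{ subject to }q\in Q_{ad}.\tag{P}$$

By Proposition 3.9, $j$ is weakly sequentially lower semicontinuous on the weakly compact set $Q_{ad}\subset H$. Hence (P) has a global solution.

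**Definition 4.1.** We call $\bar q\in Q_{ad}$ a *local solution* if it minimizes $j$ on $\{q\in Q_{ad}:\|q-\bar q\|\le\varepsilon\}$ for some $\varepsilon>0$.

### 4.1. Differentiability of the reduced objective

For $q\in Q$ and $u=S(q)$, Lemma 3.5 provides a unique *adjoint state* $z\in Z^{9,2}\subset Z$ with

$$-\partial_tz+\xi(u)A^*z=u-\hat u,\qquad z(T)=0 .$$

For $\eta,\eta_1,\eta_2\in H$ we set

$$j'(q)\eta=(\lambda q+B^*z,\eta),\tag{4.1}$$

$$j''(q)[\eta_1,\eta_2]=\lambda(\eta_1,\eta_2)+\int_{\Omega_T}\big(1-\xi'(u)A^*z\big)\,G_{\xi(u)}\eta_1\;G_{\xi(u)}\eta_2 ,\tag{4.2}$$

and $j''(q)\eta^2=j''(q)[\eta,\eta]$. Since $A^*z\in L^9(I;L^2)$, the form (4.2) is bounded on $H\times H$ by (3.1). The next proposition justifies the notation.

**Proposition 4.2.** *The function $j$ is twice continuously Fréchet differentiable on $Q$, with derivatives (4.1) and (4.2). Moreover, for $q\in Q_{ad}$,*

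$$j(q+h)=j(q)+j'(q)h+\tfrac12j''(q)h^2+o(\|h\|^2)\qquad\text{as }\|h\|\to0,\ q+h\in Q_{ad}.\tag{4.3}$$

*Proof.* Fix $q\in Q$, and let $\|h\|\to0$ with $h$ in a bounded subset of $Q$. Denote the state and adjoint state of $q+h$ by $\tilde u$ and $\tilde z$. Let $a$ be as in (3.4), and define $a_1$ by the same formula with $\xi'$ in place of $\xi$. By Proposition 3.9, $\tilde u\to u$ uniformly. Corollary 3.7 and Lemma 3.5 therefore give

$$\begin{gathered}G_a,\ G_{\xi(\tilde u)}\to G_{\xi(u)}\ \text{ in }\mathcal L(H,Y),\\ a_1,\ \xi'(\tilde u)\to\xi'(u)\ \text{ uniformly},\qquad \tilde z\to z\ \text{ in }Z^{9,2}.\end{gathered}\tag{4.4}$$

*Step 1: First derivative.* By (3.4) and (4.4),

$$\begin{aligned}j(q+h)-j(q)&=\lambda(q,h)+\int_{\Omega_T}(u-\hat u)\,G_ah+O(\|h\|^2)\\&=\lambda(q,h)+\int_{\Omega_T}P_{\xi(u)}z\;G_{\xi(u)}h+o(\|h\|).\end{aligned}$$

By (3.3) this equals $j'(q)h+o(\|h\|)$.

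*Step 2: Second derivative.* Subtracting the two adjoint equations gives

$$P_{\xi(\tilde u)}(\tilde z-z)=\tilde u-u-\big(\xi(\tilde u)-\xi(u)\big)A^*z=(1-a_1A^*z)\,G_ah .$$

Multiply by $G_{\xi(\tilde u)}\eta$, integrate, and use (3.3). This yields the exact identity

$$\big[j'(q+h)-j'(q)\big]\eta=\lambda(h,\eta)+\int_{\Omega_T}(1-a_1A^*z)\,G_ah\;G_{\xi(\tilde u)}\eta .$$

From (3.1) and (4.4) we conclude that

$$\sup_{\|\eta\|\le1}\big|\big[j'(q+h)-j'(q)\big]\eta-j''(q)[h,\eta]\big|=o(\|h\|).\tag{4.5}$$

The same two facts show that $j''(q+h)\to j''(q)$ in the norm of bilinear forms on $H$. Since $Q\hookrightarrow H$, this proves the first assertion.

Finally, insert (4.5) into $j(q+h)-j(q)=\int_0^1j'(q+\tau h)h\,d\tau$. As $Q_{ad}$ is bounded in $Q$, we obtain (4.3). □

**Remark 4.3.** Since $Q$ is dense in $H$, (4.1) and (4.2) are the only continuous extensions of the derivatives to $H$. Under the hypotheses of [6] they therefore coincide with the forms $j'$ and $j''$ used there. Formally, [6, (4.8)] arises from (4.2) by expanding $\nabla z\cdot\mu\nabla(\xi'(u)v_1v_2)$, where $v_i=G_{\xi(u)}\eta_i$.

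### 4.2. First order optimality conditions

**Lemma 4.4.** *A local solution $\bar q$ satisfies*

$$j'(\bar q)(q-\bar q)\ge0\qquad\text{for all }q\in Q_{ad}.\tag{4.6}$$

*Let $\bar z$ be its adjoint state and $g=\lambda\bar q+B^*\bar z$. Then $\bar q=q_a$ a.e. on $\{g>0\}$, and $\bar q=q_b$ a.e. on $\{g<0\}$.*

*Proof.* Differentiating $j$ along the segment from $\bar q$ to $q$ gives (4.6). Now choose $q=q_a$ on $\{g>0\}$ and $q=q_b$ elsewhere. Then $g(q-\bar q)\le0$ a.e., so this function vanishes by (4.6). □

### 4.3. Second order optimality conditions

For $\bar q\in Q_{ad}$, the *critical cone* $C_{\bar q}$ consists of all $\eta\in H$ with $j'(\bar q)\eta=0$ and

$$\eta\ge0\ \text{ a.e. on }\{\bar q=q_a\},\qquad\eta\le0\ \text{ a.e. on }\{\bar q=q_b\}.\tag{4.7}$$

Both conditions are preserved under weak limits in $H$.

**Theorem 4.5.** *Under Assumptions 1–3, every local solution $\bar q$ of (P) satisfies $j''(\bar q)\eta^2\ge0$ for all $\eta\in C_{\bar q}$.*

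*Proof.* Let $\eta\in C_{\bar q}$. Lemma 4.4 and (4.7) give $g\eta\ge0$ a.e. Since $(g,\eta)=0$, it follows that $g\eta=0$ a.e. For $k\in\mathbb N$ put

$$\eta_k=\max\big\{k(q_a-\bar q),\,\min\{\eta,\,k(q_b-\bar q)\}\big\}.$$

Then $|\eta_k|\le|\eta|$, so $g\eta_k=0$ a.e. By (4.7), $\eta_k\to\eta$ a.e., and hence in $H$. For $0<\tau\le1/k$ the control $\bar q+\tau\eta_k$ is admissible. For small $\tau$, (4.3) gives

$$0\le j(\bar q+\tau\eta_k)-j(\bar q)=\tfrac12\tau^2j''(\bar q)\eta_k^2+o(\tau^2).$$

Thus $j''(\bar q)\eta_k^2\ge0$, and we let $k\to\infty$. □

**Lemma 4.6.** *Let $\bar q\in Q$, $\|\eta_n\|=1$ and $\eta_n\rightharpoonup\eta$ in $H$. If $\limsup_nj''(\bar q)\eta_n^2\le0$, then $\eta\ne0$ and $j''(\bar q)\eta^2\le0$.*

*Proof.* Write $j''(\bar q)\eta^2=\lambda\|\eta\|^2+N(\eta)$. By (4.2), (3.1) and the compactness in Corollary 3.7, $N(\eta_n)\to N(\eta)$. Hence $N(\eta)\le-\lambda<0$, so $\eta\neq0$. Since $\|\eta\|\le1$, also $j''(\bar q)\eta^2\le0$. □

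**Theorem 4.7.** *Under Assumptions 1–3, let $\bar q\in Q_{ad}$. The condition*

$$j''(\bar q)\eta^2>0\qquad\text{for all }\eta\in C_{\bar q}\setminus\{0\}\tag{4.8}$$

*holds if and only if there is $\delta>0$ with $j''(\bar q)\eta^2\ge\delta\|\eta\|^2$ for all $\eta\in C_{\bar q}$.*

*Proof.* If no such $\delta$ exists, there are unit vectors $\eta_n\in C_{\bar q}$ with $j''(\bar q)\eta_n^2<1/n$. A subsequence converges weakly to some $\eta\in C_{\bar q}$, which violates (4.8) by Lemma 4.6. The converse is clear. □

**Theorem 4.8.** *Under Assumptions 1–3, let $\bar q\in Q_{ad}$ satisfy (4.6) and (4.8). Then there are $\varepsilon,\delta>0$ such that*

$$j(q)\ge j(\bar q)+\frac\delta2\|q-\bar q\|_{L^2(\Lambda,\varrho)}^2\qquad\text{for all }q\in Q_{ad}\text{ with }\|q-\bar q\|_{L^2(\Lambda,\varrho)}\le\varepsilon .$$

*Proof.* Otherwise there are $q_n\in Q_{ad}$ with $0<\rho_n:=\|q_n-\bar q\|\to0$ and $j(q_n)<j(\bar q)+\rho_n^2/n$. The unit vectors $\eta_n=(q_n-\bar q)/\rho_n$ satisfy (4.7), and we may assume $\eta_n\rightharpoonup\eta$. Dividing (4.3) by $\rho_n^2$ gives

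$$\rho_n^{-1}j'(\bar q)\eta_n+\tfrac12j''(\bar q)\eta_n^2\le o(1).$$

The first term is nonnegative by (4.6), and the second is bounded. Hence $j'(\bar q)\eta_n\to0$, so $\eta\in C_{\bar q}$. It also follows that $\limsup_nj''(\bar q)\eta_n^2\le0$. Lemma 4.6 now contradicts (4.8). □

By Remarks 2.1 and 4.3, these three theorems contain Theorems 4.10, 4.11 and 4.12 of [6].

## 5. Maximal parabolic regularity on $L^r(I;H_D^{-\zeta,p})$

We now impose Assumption 4 as well and prove [6, Theorem 3.20]. Like [18], we reduce it to Proposition 3.3 by showing that the domains are constant. In [18] this is done for Hölder continuous coefficients by bilinear interpolation. Here we first bound the state in $W_D^{1,p}$ at every time, by freezing the coefficient in Duhamel's formula as in [1]. After that the product rule suffices; compare [17, Lemma 6.7].

Put $\gamma=(1+\zeta)/2$ and $\alpha=\frac12-\frac d{2p}-\frac1s$. The two conditions on $s$ in Assumption 4 say exactly that

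$$\gamma s'<1\qquad\text{and}\qquad1-\alpha<\gamma .\tag{5.1}$$

We use the following time-independent facts.

**Proposition 5.1.** *Let $b\in C(\overline\Omega)$ be strictly positive.*

1. *$X=[L^p,W_D^{-1,p}]_\zeta=[W_D^{1,p},W_D^{-1,p}]_\gamma$.*
2. *The parts of $A_b$ in $L^p$, $W_D^{-1,p}$ and $X$ have maximal parabolic regularity.*
3. *The domain of $A_b$ in $W_D^{-1,p}$ is $W_D^{1,p}$.*

Part 1 is from [15]; see [17, Proposition 3.4]. For part 2 see [11, Theorems 2.9 and 4.6], which rest on [5, 14, 20]. The case of $X$ follows by interpolation [18, Corollary 2.9]. Part 3 is [12, Lemma 6.2].

By parts 2 and 3, $-A_b$ generates an analytic semigroup on $W_D^{-1,p}$ with domain $W_D^{1,p}$. Hence, for $0<t\le T$,

$$\|e^{-tA_b}\|_{\mathcal L(W_D^{1,p})}+t\,\|e^{-tA_b}\|_{\mathcal L(W_D^{-1,p},W_D^{1,p})}+t^\gamma\|e^{-tA_b}\|_{\mathcal L(X,W_D^{1,p})}\le c .\tag{5.2}$$

The third bound follows from the first two by part 1. The underlying resolvent estimates are stable under small perturbations in $\mathcal L(W_D^{1,p},W_D^{-1,p})$; see [2, Section I.1.3]. Thus $c$ is uniform when $b$ ranges over a compact set of strictly positive functions in $C(\overline\Omega)$.

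**Lemma 5.2.** *Let $K=\{b\in W^{1,p}(\Omega):\|b\|_{W^{1,p}}\le R,\ \xi_\bullet\le b\le\xi^\bullet\}$, regarded as a compact subset of $C(\overline\Omega)$. For $b\in K$ the domain of $A_b$ in $X$ is $\mathcal D$. The map $b\mapsto A_b$ is continuous from $K$ to $\mathcal L(\mathcal D,X)$.*

*Proof.* Since $p>d$, multiplication by $b\in W^{1,p}$ is bounded on $W_D^{1,p'}$, and hence on $W_D^{-1,p}$. Interpolation with $L^p$ gives

$$\|bf\|_X\le c\|b\|_{L^\infty}^{1-\zeta}\|b\|_{W^{1,p}}^\zeta\|f\|_X .\tag{5.3}$$

For $v\in\mathcal D\hookrightarrow W_D^{1,p}$ the product rule yields

$$A_bv=b\,Av-\mu\nabla v\cdot\nabla b .\tag{5.4}$$

The last term is bounded in $L^{p/2}$ by $c\|v\|_{\mathcal D}\|b\|_{W^{1,p}}$. Moreover, $L^{p/2}\hookrightarrow_cX$, because $\zeta>d/p$ implies $H_D^{\zeta,p'}\hookrightarrow_cL^{(p/2)'}$.

Let $b\in K$. Applying (5.3) to $b$ and $1/b$ shows that $b(A+1)\colon\mathcal D\to X$ is an isomorphism. By (5.4), $A_b+1$ is a compact perturbation of it. Since $A_b+1$ is coercive, it is injective on all of $V$. It therefore maps $\mathcal D$ onto $X$, and its domain in $X$ is $\mathcal D$.

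For continuity, let $(b_n)$ be bounded in $W^{1,p}$ with $\|b_n\|_{L^\infty}\to0$, and let $(v_n)$ be bounded in $\mathcal D$. By (5.3) and (5.4), the sequence $(A_{b_n}v_n)$ is relatively compact in $X$. It tends to zero in $W_D^{-1,p}$, and hence in $X$. Thus $A_{b_n}\to0$ in $\mathcal L(\mathcal D,X)$. This suffices, since $A_b$ is linear in $b$. □

**Theorem 5.3.** *Let Assumptions 1–4 hold and $1<r<\infty$. Let $\Xi\subset C(\mathbb R)$ be equi-Lipschitz on bounded sets, with $\xi_\bullet\le\xi\le\xi^\bullet$ for all $\xi\in\Xi$. For $\xi\in\Xi$ and $q\in Q_{ad}$ let $u$ be the corresponding state. Then $A_{\xi(u)}$ has maximal parabolic regularity on $L^r(I;X)$ with domain $\mathcal D$. The norm of*

$$(\partial_t+A_{\xi(u)},\gamma_0)^{-1}\colon L^r(I;X)\times(X,\mathcal D)_{1-1/r,r}\to\mathbb W^r(X,\mathcal D)$$

*is bounded independently of $\xi$ and $q$. In particular, the states are bounded in $\mathbb W^s(X,\mathcal D)$.*

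*Proof.* All constants below are independent of $\xi$ and $q$. Write $a=\xi(u)$. By Proposition 3.9 and the Arzelà–Ascoli theorem, the closure $\mathcal K$ of the set of all these coefficients is a compact subset of $C_+$.

*Step 1: A bound in $\mathbb E$.* By Propositions 5.1 and 3.3, every coefficient in $\mathcal K$ gives maximal parabolic regularity on $L^s(I;W_D^{-1,p})$. The solution operators are uniformly bounded, since inversion is continuous and $\mathcal K$ is compact. Uniqueness in $W$ shows that $\|u\|_{\mathbb E}\le c$. By Lemma A.1,

$$\|a(t)-a(\tau)\|_{L^\infty}\le c|t-\tau|^\alpha .\tag{5.5}$$

*Step 2: A bound in $W_D^{1,p}$ at every time.* By reflecting and cutting off a function with initial value $u_0$, we find $y\in\mathbb W^s(X,\mathcal D)$ with $y(0)=0$ and $y(T)=u_0$. Then

$$u_0=\int_0^Te^{-(T-\tau)A}(\partial_\tau y+Ay)\,d\tau,$$

and this lies in $W_D^{1,p}$ by (5.2) and $\gamma s'<1$.

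Now fix $t\in(0,T]$ and put $b=a(t)$. The state solves $\partial_\tau u+A_bu=Bq+A_{b-a(\tau)}u$. Hence

$$u(t)=e^{-tA_b}u_0+\int_0^te^{-(t-\tau)A_b}\big[(Bq)(\tau)+A_{a(t)-a(\tau)}u(\tau)\big]\,d\tau .$$

By (5.2) and (5.5),

$$\|u(t)\|_{W_D^{1,p}}\le c+c\int_0^t\Big[(t-\tau)^{-\gamma}\|(Bq)(\tau)\|_X+(t-\tau)^{\alpha-1}\|u(\tau)\|_{W_D^{1,p}}\Big]d\tau .$$

Both kernels lie in $L^{s'}$ by (5.1), so $\|u(t)\|_{W_D^{1,p}}\le c$.

*Step 3: Conclusion.* By the chain rule, all $a(t)$ lie in one set $K$ as in Lemma 5.2. Thus $\mathcal K$ is a compact subset of $C(\bar I;K)$, and $\{A_a:a\in\mathcal K\}$ is compact in $C(\bar I;\mathcal L(\mathcal D,X))$. By Proposition 5.1 and Lemma 5.2, each $A_{a(t)}$ has maximal parabolic regularity on $X$ with domain $\mathcal D$. Proposition 3.3 gives the first assertion, and continuity of inversion gives the uniform bound. The last assertion is the case $r=s$, combined with uniqueness in $W$. □

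## Appendix A. An embedding

**Lemma A.1.** *With $\alpha=\frac12-\frac d{2p}-\frac1s>0$ we have $\mathbb E\hookrightarrow C^\alpha(\bar I;C(\overline\Omega))$.*

*Proof.* Pairing $v\in W_D^{1,p}$ with $|v|^{p-2}v\in W_D^{1,p'}$ gives $\|v\|_{L^p}^2\le c\|v\|_{W_D^{-1,p}}\|v\|_{W_D^{1,p}}$. Combined with the Gagliardo–Nirenberg inequality $\|v\|_{L^\infty}\le c\|v\|_{L^p}^{1-d/p}\|v\|_{W^{1,p}}^{d/p}$, this yields

$$\|v\|_{C(\overline\Omega)}\le c\|v\|_{W_D^{-1,p}}^{1-\theta}\|v\|_{W_D^{1,p}}^\theta,\qquad\theta=\frac12+\frac d{2p}.$$

Equivalently, $(W_D^{-1,p},W_D^{1,p})_{\theta,1}\hookrightarrow C(\overline\Omega)$. The claim follows from the general embedding

$$\mathbb W^s(E_0,E_1)\hookrightarrow C^{1-1/s-\theta}\big(\bar I;(E_0,E_1)_{\theta,1}\big),\qquad 0<\theta<1-1/s;$$

see [11, Lemma 3.4]. □
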